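# The Exact Minimax Risk for Low Rank Matrix Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a smooth function on $[0,1]$ whose values are symmetric $m\times m$ matrices of rank at most $r$. We observe $n$ noisy entries, each at its own random time. We determine the minimax integrated risk over Sobolev classes of order $\beta$, including its leading constant, and attain it adaptively in polynomial time. Counting degrees of freedom suggests that the answer is Pinsker's formula for $mr$ scalar functions. Whether this is true turns out to depend on the smoothness. The formula is exact for every rank once $\beta$ exceeds an absolute constant, and it is false for every rank when $\beta=1$. For all $\beta$, the effective number of degrees of freedom lies between $mr$ and $(1+\frac1{2\beta})mr$.

## 1. Introduction

Consider a function $A$ from $[0,1]$ to the space $\mathbb S_m$ of real symmetric matrices, with ${\rm rank}\,A(t)\le r$ for all $t$. It is observed through
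$$Y_j=\langle A(\tau_j),X_j\rangle+\xi_j,\qquad j=1,\dots,n,\tag{1.1}$$
where $\tau_j$ is a random time and $X_j$ selects a random entry. Examples are drifting preference matrices and the Gram or squared distance matrices of moving points. The range of $A(t)$ may move, so there is no common low dimensional subspace.

Zhou [22] studied this model for Hölder smooth entries and bounded responses. He bounded the integrated risk by a multiple of $(mr\log n/n)^{2\beta/(2\beta+1)}$ and proved a lower bound without the logarithm. Xu and Davenport [20] and Chen, Yang and Yao [4] obtained upper bounds in related dynamic models. For a constant matrix the logarithm can be removed [11, 15], and some denoising procedures have known exact risks [5, 9]. To our knowledge, the exact minimax risk in (1.1) was not known for any smoothness class.

There is a natural guess. The matrices of rank $r$ form a manifold of dimension about $mr$. If it were a linear space, Pinsker's theorem [16, 18] would give, for a Sobolev ball of radius $L$, the risk
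$$P_\beta\,L^{\frac2{2\beta+1}}\Big(\frac{\vartheta\,mr}{n}\Big)^{\frac{2\beta}{2\beta+1}},\qquad P_\beta=(2\beta+1)^{\frac1{2\beta+1}}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}},\tag{1.2}$$
with $\vartheta=1$. But an eigenvalue of $A(t)$ may stay at the noise level for all $t$. The tangent space then cannot be estimated consistently, and linearization says nothing.

In sections 3 and 4 we prove that the minimax risk is asymptotically equal to (1.2), where $\vartheta=\vartheta(\beta,r)$ is given by a deterministic variational problem. One polynomial time estimator attains it without knowing $\beta$, $L$ or $r$. No eigenvalue gap is assumed. In section 5 we analyze the variational problem and show that, for every $r$,
$$1\le\vartheta(\beta,r)\le1+\frac1{2\beta},\qquad\vartheta(1,r)>1.08,\qquad\vartheta(\beta,r)=1\quad(\beta\ge\beta_0),$$
where $\beta_0$ is an absolute constant. Thus functions near the singular matrices are strictly harder than the tangent space predicts at low smoothness, and no harder at high smoothness.

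The variational problem involves a functional $\mathcal R$ that is not new. It is the Gaussian prior case of the Bayes risk formulas for spiked matrices, due to Lelarge and Miolane [13] for one matrix and Reeves [17] for several. Spectral methods that reach the recovery threshold for several spiked matrices appear in [7, 21], and outliers of noncommutative polynomials are studied in [1]. These works concern a fixed signal model. A minimax theorem needs bounds that are uniform over signals of unbounded strength, a way to join many time intervals under the rank constraint, and an analysis of the least favorable signal.

## 2. Preliminaries

### 2.1 Notations

We write $\langle G,H\rangle={\rm tr}\,G^TH$. The Frobenius, operator and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm. For a matrix valued function $\|B\|_{L_2}^2=\int\|B(t)\|_2^2dt$. For a finite tuple the integral becomes a sum. The projector onto $V$ is $P_V$, and $P^\perp=I-P$.

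Let $\mathcal S_\lambda$ denote soft thresholding of singular values at level $\lambda$. By [12, Theorem 1], if $\|Z\|\le\lambda$, then for all $G$ and $H$
$$\|\mathcal S_\lambda(H+Z)-H\|_2^2\le\|G-H\|_2^2+\min\{4\lambda\|G\|_1,\ 6\lambda^2\,{\rm rank}\,G\}.\tag{2.1}$$

### 2.2 Matrix completion setting

In (1.1), $\tau_j$ is uniform on $[0,1]$, $X_j$ is uniform on the $m^2$ matrices $e_ie_{i'}^T$, and $\xi_j\sim N(0,1)$, all independently. A known noise variance $\sigma^2$ only replaces $n$ by $n/\sigma^2$ in (1.2). Limits are taken as $m\to\infty$ with $m^{1+c}\le n\le m^{1/c}$, for any fixed $c>0$. Put
$$N=2n/m,\qquad\ell=\lceil\log_2m\rceil,\qquad d(\hat A,A)=m^{-2}\int_0^1\|\hat A(t)-A(t)\|_2^2\,dt.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-k})$ for every $k$.

A *sample of weight $\alpha$* consists of a Poisson$(\alpha n)$ number of observations. W.o.p., $n$ observations supply independent samples of total weight $1-1/\ell$, and a sample of weight $1+1/\ell$ supplies $n$ observations.

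### 2.3 Matrix valued functions

Fix integers $\beta,r\ge1$ and numbers $L,a>0$. The class $\mathcal W(\beta,L,r)$ consists of the 1-periodic functions with values in $\mathbb S_m$ that satisfy:

- **A1.** ${\rm rank}\,A(t)\le r$ for all $t$.
- **A2.** $A$ belongs to the Sobolev space $H^\beta$, and $m^{-2}\int_0^1\|A^{(\beta)}(t)\|_2^2dt\le L^2$.
- **A3.** $|A_{ij}(t)|\le a$ and $|A_{ij}(s)-A_{ij}(t)|\le a|s-t|^{1/2}$ for all $i,j,s,t$.

The bound $a$ is known and does not affect the answer. We put $b=\max(1,2a)$.

### 2.4 A risk functional

For a square integrable function $B$ with values in $\mathbb S_p$, or a finite tuple, let
$$\Phi_B(Q)=\int B(t)QB(t)\,dt,\qquad\psi(G)=I-(I+G)^{-1}.$$
Both maps preserve the positive semidefinite order $\preceq$. So the iterates of $\psi\circ\Phi_B$ started at $I$ decrease to the largest solution $Q_B$ of
$$Q=\psi(\Phi_B(Q)).\tag{2.2}$$
It dominates every $Q$ with $0\preceq Q\preceq\psi(\Phi_B(Q))$. Define
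$$\mathcal R(B)=\|B\|_{L_2}^2-\langle Q_B,\Phi_B(Q_B)\rangle.$$
A function and its tuple of coefficients in an orthonormal basis have the same $\Phi_B$ and the same $\mathcal R$.

Call a nonzero $C\in H^\beta([0,1];\mathbb S_p)$, with $p$ arbitrary, a *profile* if ${\rm rank}\,C(t)\le r$ for all $t$ and $C,\dots,C^{(\beta-1)}$ vanish at both ends. Define $K$ and $\vartheta$ by
$$K(\beta,r)=\sup_{\text{profiles }C}\ \frac{\mathcal R(C)}{\|C^{(\beta)}\|_{L_2}^{2/(2\beta+1)}}=P_\beta\big(2r\,\vartheta(\beta,r)\big)^{\frac{2\beta}{2\beta+1}}.\tag{2.3}$$
With $\nu=(NL^2)^{1/(2\beta+1)}$, expression (1.2) equals $K\nu/N$.

## 3. A Polynomial Spectral Estimator

We estimate $B=\sqrt N A/m$, for which $N\,d(\hat A,A)=\|\hat B-B\|_{L_2}^2$. Given a preliminary fit $\bar A$ and a function $\phi$ of unit $L_2$-norm, a sample of weight $\alpha$ gives an unbiased estimate of $\int\phi B$:
$$\hat B(\phi)=\frac{\sqrt N}m\int\phi\bar A+\frac1{\alpha\sqrt N}\sum_j\phi(\tau_j)\big(Y_j-\langle\bar A(\tau_j),X_j\rangle\big)(X_j+X_j^T).\tag{3.1}$$

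### 3.1 A preliminary fit

This step removes the variance caused by sampling the signal itself. Cut $[0,1]$ into $\ell$ equal windows. On each window $\mathcal I$, the fit $\bar A$ is a constant symmetric matrix. Start with all rows active. While more than $m\ell^4/N$ rows are active, and for at most $\ell$ rounds, do the following with two fresh samples of weight $\ell^{-2}$. The windows share these samples.

1. From the first sample compute $m\sqrt{\ell/N}\,\hat B(\sqrt\ell\,\mathbf 1_{\mathcal I})$, using $0$ in place of $\bar A$ in (3.1). Soft threshold its submatrix of active rows at $6bm\sqrt{\ell^3/N}$. Clip the entries to $[-a,a]$, symmetrize the active principal block, and write the result into the active rows and columns of $\bar A$.
2. For each active row, average $(Y_j-\langle\bar A,X_j\rangle)^2-1$ over the observations of the second sample in that row and window. Deactivate the row if the average is at most $\ell^{-1/2}$.

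Discard every index that remains active in some window. Set the discarded rows and columns of $\bar A$ to zero. In section 3.2, replace the responses that fall in them by fresh $N(0,1)$ variables.

### 3.2 Local and global estimators

For words $w$ in the letters $1,\dots,J$, define polynomials in noncommuting variables $x_1,\dots,x_J$ by
$$W_\emptyset=1,\qquad W_{kw}=x_kW_w-\mathbf 1\{w=kw'\}\,W_{w'}.\tag{3.2}$$
The last term is present only when $w$ begins with $k$. These are the free Wick polynomials. For $f=\sum_{|w|=D}f_wW_w$ put $|f|^2=\sum f_w^2$. Let $\mathcal N$ be a $1/2$-net of $\{|f|=1\}$ of size $e^{O(J^D)}$, obtained from a grid.

Fix parameters $(M,J,D,\epsilon)$ and put $\alpha=1-3\epsilon$. Let $\hat B^{1},\hat B^{2},\hat B^{3}$ be the statistics (3.1) of independent samples of weights $\epsilon,\alpha,\epsilon$. Cut $[0,1]$ into $M$ equal blocks. On each block, take the first $J$ orthonormal Legendre polynomials $\phi_k$ and proceed as follows.

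1. Put $B_k^0=\mathcal S_{12b/\sqrt\epsilon}(\hat B^1(\phi_k))$. Let $E$ be the sum of the ranges of these matrices.
2. Put $\Xi_k=\sqrt\alpha\,(\hat B^2(\phi_k)-B_k^0)$. Let $V$ be spanned by the spaces $W_w(\Xi)E$, $|w|\le D$, and by the left singular vectors of $f(\Xi)$, $f\in\mathcal N$, whose singular values exceed $D+3$.
3. With $\eta=5b\epsilon^{-1/2}\big(\sqrt{\dim V/m}+1/\ell\big)$, put
$$\hat B_k=B_k^0+\mathcal S_\eta\big(P_V(\hat B^3(\phi_k)-B_k^0)P_V\big).$$

On this block the global estimator is $mN^{-1/2}\sum_k\hat B_k\phi_k(t)$, with entries clipped to $[-a,a]$.

### 3.3 Model selection

Compute the global estimator for all integers $M\le\sqrt N$, $J,D\ge2$ with $J^D\le\ell$, and $4\le1/\epsilon\le\ell/4$. Each candidate draws its three samples from one common sample of weight $1-4/\ell$. As in [19, 22], let $\hat A^*$ be the candidate with the smallest residual sum of squares on held-out data, here a sample of weight $1/\ell$. If the data run out, return zero. The procedure uses polynomially many arithmetic operations and singular value decompositions.

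**Theorem 3.1.** *For all fixed $\beta$, $L$ and $r$,*
$$\sup_{A\in\mathcal W(\beta,L,r)}\mathbb E\,d(\hat A^*,A)\le(1+o(1))\,P_\beta L^{\frac2{2\beta+1}}\Big(\frac{\vartheta(\beta,r)\,mr}n\Big)^{\frac{2\beta}{2\beta+1}}.$$

Section 6.2 contains the proof.

**Remark 1.** The theorem covers $n\ll m^2$, where most entries are never observed. The construction shows that there is no computational gap, even in the constant. It is not tuned for practical use.

## 4. Lower Bound Under Matrix Completion Setting

The next theorem, proved in section 6.3, shows that no estimator improves on $\hat A^*$.

**Theorem 4.1.** *For all fixed $\beta$, $L$ and $r$,*
$$\inf_{\hat A}\sup_{A\in\mathcal W(\beta,L,r)}\mathbb E\,d(\hat A,A)\ge(1-o(1))\,P_\beta L^{\frac2{2\beta+1}}\Big(\frac{\vartheta(\beta,r)\,mr}n\Big)^{\frac{2\beta}{2\beta+1}}.$$

## 5. The Value of the Constant

We now compare the minimax risk with Pinsker's formula. The proof is in section 6.4 and does not use Theorems 3.1 and 4.1.

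**Theorem 5.1.** *There is an absolute constant $\beta_0$ such that, for every $r\ge1$:*

*(a) $1\le\vartheta(\beta,r)\le1+\frac1{2\beta}$ for all $\beta\ge1$;*

*(b) $\vartheta(1,r)>1.08$;*

*(c) $\vartheta(\beta,r)=1$ for all $\beta\ge\beta_0$.*

**Remark 2.** For $r=1$, the function behind (b) has an eigenvalue of constant size at the noise level and a steadily rotating unit eigenvector $u(t)$. Its overlap $u(t)^TQ_Bu(t)$ is about $0.66$, whereas the tangent space picture corresponds to overlap one.

**Remark 3.** Our proof gives a very large $\beta_0$. We conjecture that (c) holds for all $\beta\ge2$, but do not prove it. For $\beta<\beta_0$ we have the characterization (2.3) and the bounds (a) and (b), but no closed form.

## 6. Proofs

### 6.1 Auxiliary lemmas

For a projector $\Pi$ and $G\succeq0$, block inversion gives
$$\psi_\Pi(G):=\Pi+\psi(\Pi^\perp G\Pi^\perp)=\lim_{s\to\infty}\psi(G+s\Pi'),\tag{6.1}$$
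where $\Pi'\succeq0$ is any matrix with the same range as $\Pi$. Hence $\psi_\Pi$ is monotone and dominates $\psi$.

**Lemma 1.** *Let $\Phi=\Phi_B$, $Q=Q_B$, $\Sigma=I-Q$, $\tilde B=\Sigma^{1/2}B\Sigma^{1/2}$ and $\tilde\Phi=\Phi_{\tilde B}$.*

*(i) $\mathcal R(B)=2\,{\rm tr}\,Q+\|\tilde B\|_{L_2}^2$, and $\|\tilde\Phi(X)\|_2\le\|X\|_2$ for symmetric $X$.*

*(ii) A positive definite solution of (2.2) equals $Q$.*

*(iii) If $\Theta\succeq0$ and $0\preceq Q'\preceq\psi_\Pi(\Phi(Q')+\Theta)$, then for $0<\theta<1/2$*
$$\|B\|_{L_2}^2-\langle Q',\Phi(Q')\rangle\ge(1-2\theta)\mathcal R(B)-5\theta^{-2}({\rm rank}\,\Pi+{\rm tr}\,\Theta).$$

*Proof.* (i) We have $\Sigma=(I+\Phi(Q))^{-1}$ and $\Phi(Q)\Sigma=Q$. The formula for $\mathcal R$ follows by expanding $\langle Q+\Sigma,\Phi(Q+\Sigma)\rangle$. Moreover, for $G\succeq0$,
$$\psi(\Phi(Q)+G)=Q+\Sigma^{1/2}\psi(\Sigma^{1/2}G\Sigma^{1/2})\Sigma^{1/2}.\tag{6.2}$$
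The map $\tilde\Phi$ is self-adjoint. Splitting $X$ into positive and negative parts shows that $|\langle X,\tilde\Phi X\rangle|$ does not decrease when $X$ is replaced by $(X^2)^{1/2}$. So the norm of $\tilde\Phi$ is an eigenvalue with an eigenvector $X\succeq0$. If it exceeded one, then $sX\preceq\psi(\tilde\Phi(sX))$ for small $s>0$. By (6.2), $Q'=Q+s\Sigma^{1/2}X\Sigma^{1/2}$ would satisfy $Q'\preceq\psi(\Phi(Q'))$, contradicting maximality.

(ii) Let $Q'\succ0$ be a solution, and let $s\le1$ be maximal with $sQ\preceq Q'$. If $s<1$, then $Q'\succeq\psi(s\Phi(Q))\succ sQ$, a contradiction.

(iii) By monotonicity we may take $Q'$ to be the largest fixed point of $\psi_\Pi(\Phi(\cdot)+\Theta)$. Then $Q'=Q+\Sigma^{1/2}X\Sigma^{1/2}$ with $0\preceq X\preceq I$. By (6.1) and (6.2),
$$X=\psi_{\tilde\Pi}\big(\tilde\Phi X+\Sigma^{1/2}\Theta\Sigma^{1/2}\big)=:\tilde\Pi+X_0,$$
for a projector $\tilde\Pi$ of the same rank as $\Pi$. Using (i),
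$$\begin{aligned}{\rm tr}\,X_0^2+{\rm tr}\,X_0^3&\le{\rm tr}\,X_0^2(I-X_0)^{-1}=\langle X_0,\tilde\Phi X+\Sigma^{1/2}\Theta\Sigma^{1/2}\rangle\\&\le\|X_0\|_2\|X\|_2+{\rm tr}\,\Theta\le{\rm tr}\,X_0^2+\tfrac12{\rm rank}\,\Pi+{\rm tr}\,\Theta.\end{aligned}$$
Thus ${\rm tr}\,X^3\le\frac32({\rm rank}\,\Pi+{\rm tr}\,\Theta)$. Let $X_>$ be the part of $X$ with eigenvalues above $\theta$. Then
$$\begin{aligned}\langle Q',\Phi Q'\rangle-\langle Q,\Phi Q\rangle&=2\,{\rm tr}\,XQ+\langle X,\tilde\Phi X\rangle\\&\le2\theta\,{\rm tr}\,Q+2\,{\rm tr}\,X_>+2\theta\|\tilde B\|_{L_2}^2+\|X_>\|_2^2\\&\le2\theta\mathcal R(B)+3\theta^{-2}{\rm tr}\,X^3.\qquad\square\end{aligned}$$

The next lemma compares a sum of block risks with the supremum (2.3). The function may be arbitrarily large at the ends of the blocks, so it cannot be cut off there. We rotate it instead.

**Lemma 2.** *Let $B\in H^\beta$ be 1-periodic with ${\rm rank}\,B(t)\le r$. Cut $[0,1]$ into $M$ equal blocks $\mathcal I_i$. Let $B^i$ be the entrywise orthogonal projection of $B|_{\mathcal I_i}$ onto a closed subspace of $L_2(\mathcal I_i)$, and put $\delta=\sum_i\|B-B^i\|_{L_2(\mathcal I_i)}^2$. Then for $0<\theta<1/2$*
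$$(1-2\theta)\sum_i\mathcal R(B^i)\le K\|B^{(\beta)}\|_{L_2}^{2/(2\beta+1)}+5\theta^{-2}(2r\beta^2M+\delta).$$

*Proof.* Consider $k+2$ periods. Multiply $B$ by a fixed smooth cutoff in the first and last periods, so that it vanishes near $0$ and $k+2$. Let $E_i$ be the sum of the ranges of $B,\dots,B^{(\beta-1)}$ at the right end of block $i$. The $j$-th derivative is a limit of divided differences, so its rank is at most $(j+1)r$. Hence $\dim E_i\le r\beta^2$.

Choose isometries $O_i$ into a larger Euclidean space inductively. Let $O_{i+1}=O_i$ on $E_i$, and let $O_{i+1}(E_i^\perp)$ be orthogonal to all earlier ranges. Put $B^*=O_iBO_i^T$ on block $i$. The derivatives of order less than $\beta$ match at the junctions. So $B^*$ is a rescaled profile, and (2.3) gives
$$\mathcal R(B^*)\le K(k+2)^{\frac{2\beta}{2\beta+1}}\big(k\|B^{(\beta)}\|_{L_2[0,1]}^2+O(1)\big)^{\frac1{2\beta+1}}.$$

Put $Q_i=O_i^TQ_{B^*}O_i$ and $\Phi_i=\Phi_{B|\mathcal I_i}$. Then
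$$\mathcal R(B^*)=\sum_i\big(\|B\|_{L_2(\mathcal I_i)}^2-\langle Q_i,\Phi_i(Q_i)\rangle\big),$$
and all terms are nonnegative. Fix a block in the $k$ middle periods, and let $\Pi$ project onto $E_{i-1}+E_i$. The range of $O_i\Pi^\perp$ is orthogonal to the range of every other $O_j$. Let $P$ project onto the orthogonal complement of this range. Compressing $Q_{B^*}\preceq\psi_P(\Phi_{B^*}(Q_{B^*}))$ by $O_i$ gives $Q_i\preceq\psi_\Pi(\Phi_i(Q_i))$.

By orthogonality, $\Phi_i=\Phi_{B^i}+\Phi_{B-B^i}$. So the $i$-th term is at least $\|B^i\|_{L_2}^2-\langle Q_i,\Phi_{B^i}(Q_i)\rangle$, and Lemma 1(iii) applies to $B^i$ with $\Theta=\Phi_{B-B^i}(I)$. Sum over these blocks, divide by $k$, and let $k\to\infty$. $\square$

The last two lemmas concern the noise and are proved in the appendix. For a sample of weight $\alpha\in[\ell^{-2},2]$, let $Z_k$ be the centered version of
$$(\alpha N)^{-1/2}\sum_j\phi_k(\tau_j)\big(\langle G(\tau_j),X_j\rangle+s\xi_j\big)(X_j+X_j^T),\qquad k\le J.\tag{6.3}$$
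Here $J$ is fixed, the $\phi_k$ are orthonormal with $\|\phi_k\|_\infty\le N^{1/3}$, and $G$ is deterministic and symmetric. Let $b_0$ bound $|s|$ and all $|G_{ii'}(t)|$.

**Lemma 3.** *For each deterministic projector $P$, w.o.p. $\|PZ_kP\|\le5b_0\big(\sqrt{{\rm rank}\,P/m}+1/\ell\big)$. In particular, $\|Z_k\|\le6b_0$ w.o.p.*

**Lemma 4.** *Suppose that $s=1$, $b_0=O(1)$ and $\sup_{t,i}m^{-1}\sum_{i'}G_{ii'}(t)^2\to0$.*

*(i) For fixed words $u,v$, uniformly over deterministic matrices $x,x'$ with $m$ rows and bounded Frobenius norm,*
$$\|x^TW_u(Z)^TW_v(Z)x'-\mathbf 1\{u=v\}\,x^Tx'\|_2=o_P(1).$$

*(ii) For fixed $f=\sum_{|w|=D}f_wW_w$ with $|f|=1$, the matrix $f(Z)$ has $o_P(m)$ singular values above $D+2$.*

Below, $\approx$ means equality up to a matrix of Frobenius norm $o_P(1)$.

### 6.2 Proof of Theorem 3.1

**Step 1: the preliminary fit.** Consider a round with $k>m\ell^4/N$ active rows. By Lemma 3, the threshold dominates the noise w.o.p. By A3, the window average of $A$ is entrywise within $a\ell^{-1/2}$ of each value $A(t)$ in the window. So (2.1) bounds the squared error on the active rows by
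$$O(km/\ell+rm^2\ell^3/N)=O(km/\ell).$$
Clipping and symmetrizing do not increase it.

By Bernstein's inequality, each test statistic is w.o.p. within $1/\ell$ of the mean squared error of its row. Hence only a fraction $O(\ell^{-1/2})$ of the active rows stays active, and $\ell$ rounds suffice. A deactivated row has mean squared error $O(\ell^{-1/2})$, and later rounds change only $O(m\ell^{-1/2})$ of its entries.

At most $m\ell^5/N$ indices are discarded. Setting their rows and columns to zero keeps $A$ in the class and changes $B$ by $O(\ell^5)=o(\nu)$ in squared norm. In Steps 2 and 3 we may therefore replace $A$ by this modified function. We also condition on a fit that satisfies
$$\sup_{t,i}\ m^{-1}\sum_{i'}(A-\bar A)_{ii'}(t)^2=O(\ell^{-1/2}).$$
Lemmas 3 and 4 then apply with $G=A-\bar A$ and $b_0=b$.

**Step 2: one block.** Fix $J$ and $\epsilon$. On a block, let $\mathbf B$ be the tuple $B_k=\int\phi_kB$, $k\le J$. Define the error and the effective rank by
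$${\rm err}=\sum_k\|\hat B_k-B_k\|_2^2,\qquad\mathfrak r=\sum_k\min_G\{{\rm rank}\,G+\|B_k-G\|_2^2\}.$$
We prove two statements, uniformly over the block and the function.

- **(I)** W.o.p. ${\rm err}\le c_1\mathfrak r$, where $c_1$ depends only on $a$ and $\epsilon$.
- **(II)** For every $\mathfrak r_0$ there is $D$ such that, if $\mathfrak r\le\mathfrak r_0$, then ${\rm err}\le\alpha^{-2}\mathcal R(\alpha\mathbf B)+1$ with probability $1-o(1)$.

The noise in $\hat B^1(\phi_k)$ is w.o.p. at most half the threshold. So (2.1) and Weyl's inequality give $\sum_k\|B_k-B_k^0\|_2^2\le c_1\mathfrak r$ and $\dim E\le\mathfrak r$. Since $V$ is independent of the third sample, Lemma 3, (2.1) and Pythagoras' theorem give, w.o.p.,
$${\rm err}\le\sum_k\big(\|G_k-(B_k-B_k^0)\|_2^2+4\eta\|G_k\|_1\big)\quad\text{whenever }G_k=P_VG_kP_V.\tag{6.4}$$
Taking $G_k=0$ proves (I).

For (II), condition on the first sample. Then $\Xi_k=\Delta_k+Z_k$, where $\Delta_k=\sqrt\alpha(B_k-B_k^0)$ is deterministic with bounded Frobenius norm. Since $\|f(\Xi)-f(Z)\|_2=O_P(1)$, Lemma 4(ii) and Mirsky's inequality for singular values give $\dim V=o_P(m)$. Hence $\eta=o_P(1)$, and it remains to find good matrices $G_k$.

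Let $\Pi=P_E$, let $Q$ be the largest solution of $Q=\psi_\Pi(\alpha\Phi_\Delta(Q))$, and put $\Sigma=I-Q$. Then ${\rm tr}\,Q\le\dim E+\|\Delta\|_{L_2}^2$, and
$$\alpha\Pi^\perp\Phi_\Delta(Q)\Sigma=\Pi^\perp Q,\qquad\alpha\Sigma\Phi_\Delta(Q)\Sigma=Q-Q^2.$$
Define matrices indexed by words:
$$g_\emptyset=I,\qquad g_{wk}=\alpha\Delta_k\Sigma g_w,\qquad y_w=Qg_w,\qquad x_w=\sum_k\Delta_ky_{wk}.$$
They form a matrix analogue of the flows used for reconstruction on trees [8]. By the first identity, the columns of $y_w-x_w$ lie in $E$. By the second, $\Omega_l=\sum_{|w|=l}g_w^TQg_w$ satisfies $\Omega_{l+1}=\alpha\big(\Omega_l-\sum_{|w|=l}y_w^Ty_w\big)$. Therefore
$$Q':=\sum_{|w|\le D}y_w^Ty_w\preceq Q,\qquad\sum_{|w|=D+1}\|y_w\|_2^2\le\alpha^{D+1}{\rm tr}\,Q.\tag{6.5}$$

Put $H=\sum_{|w|\le D}W_w(Z)y_w$. Lemma 4(i) gives $H^TH\approx Q'$ and $\Delta_kH\approx\Delta_kQ$. Expanding the square and using $Q'\preceq Q$,
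$$\sum_k\|H\Delta_kH^T-\Delta_k\|_2^2\le\|\Delta\|_{L_2}^2-\langle Q,\Phi_\Delta(Q)\rangle+o_P(1).\tag{6.6}$$
Now $B_k^0=\Pi B_k^0\Pi$, and $Q$ is the identity on $E$. So neither the equation for $Q$ nor the right side of (6.6) changes when $\Delta$ is replaced by $\sqrt\alpha\,\mathbf B$. In particular $Q\succeq Q_{\alpha\mathbf B}$, and the right side is at most $\alpha^{-1}\mathcal R(\alpha\mathbf B)+o_P(1)$.

Next we show that the columns of $H$ nearly lie in $V$. Write $\Delta_v=\Delta_{k_1}\cdots\Delta_{k_l}$ for $v=k_1\dots k_l$. For deterministic $x$ of bounded Frobenius norm,
$$W_w(\Xi)x\approx\sum_{w=uv}W_u(Z)\Delta_vx.\tag{6.7}$$
This follows by induction from (3.2), because $\|Z_k\|=O_P(1)$ and $\Delta_kW_u(Z)\Delta_vx\approx0$ for $u\ne\emptyset$. Iterating $y_u=(y_u-x_u)+\sum_k\Delta_ky_{uk}$ gives
$$y_u=\sum_{v:\,|uv|\le D}\Delta_v(y_{uv}-x_{uv})+\sum_{v:\,|uv|=D}\Delta_vx_{uv}.$$
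Together with (6.7), this yields
$$H\approx\sum_{|w|\le D}W_w(\Xi)(y_w-x_w)+\sum_{|w|=D}W_w(\Xi)x_w.$$

The columns of the first sum lie in $V$. For the second, note that $f\mapsto\|P_V^\perp f(\Xi)\|$ is a seminorm bounded by $D+3$ on $\mathcal N$. Hence it is at most $2(D+3)|f|$. Take spectral decompositions $\Delta_k=\sum_i\lambda_{ki}u_{ki}u_{ki}^T$. Column $j$ of the second sum is
$$\sum_{k,i}\lambda_{ki}f_{kij}(\Xi)u_{ki},\qquad f_{kij}=\sum_{|w|=D}(u_{ki}^Ty_{wk}e_j)\,W_w.$$
The Cauchy–Schwarz inequality and (6.5) give
$$\|P_V^\perp H\|_2\le2(D+3)\|\Delta\|_{L_2}(\alpha^{D+1}{\rm tr}\,Q)^{1/2}+o_P(1).$$
The main term is arbitrarily small for large $D$, uniformly over $\mathfrak r\le\mathfrak r_0$. Also $\|H\|\le1+o_P(1)$ and $\|H\|_2=O_P(1)$. So $G_k=\alpha^{-1/2}P_VH\Delta_kH^TP_V$ has nuclear norm $O_P(1)$, and (6.4) and (6.6) prove (II).

**Step 3: summing over blocks.** Fix $\epsilon$ and take $M=\lceil\mu\nu\rceil$, where $\mu>0$ is so small that $r\beta^2M\le\epsilon^3\nu$ eventually. Let $B^i$ be the projection of $B$ onto polynomials of degree less than $J$ on block $i$. We have $\|B^{(\beta)}\|_{L_2}^2\le\nu^{2\beta+1}$. The standard approximation bound for Legendre expansions gives
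$$\delta=\sum_i\|B-B^i\|_{L_2(\mathcal I_i)}^2\le c_\beta(MJ)^{-2\beta}\nu^{2\beta+1}\le\epsilon^3\nu$$
for a large fixed $J$. Lemma 2, applied to $\alpha B$ with $\theta=\epsilon$, then gives
$$\sum_i\mathcal R(\alpha B^i)\le(1-2\epsilon)^{-1}(K+15\epsilon)\nu.$$

It remains to control the blocks of large effective rank. Put $\gamma_i=M^{-2\beta}\|B^{(\beta)}\|_{L_2(\mathcal I_i)}^2$, so that $\sum_i\gamma_i\le\mu^{-2\beta}\nu$. Cut block $i$ into $s$ equal pieces and use a Taylor polynomial of degree $\beta-1$ on each. The ranges of this approximation span at most $sr\beta^2$ dimensions, and its squared error is at most $\gamma_is^{-2\beta}$. Taking $s=\max(1,\lceil\gamma_i^{1/3}\rceil)$ gives
$$\mathfrak r_i\le(Jr\beta^2+1)(1+\gamma_i^{1/3}).$$
Thus $\sum_i\mathfrak r_i^3=O(\nu)$, and we can fix $\mathfrak r_0$ with $c_1\sum_{\mathfrak r_i>\mathfrak r_0}\mathfrak r_i\le\epsilon\nu$. Choose $D$ by (II).

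On the failure event of (II) we use (I). The failure of a w.o.p. event is harmless, because the estimator is clipped. So this candidate satisfies
$$N\,\mathbb E\,d(\hat A,A)\le\alpha^{-2}\sum_i\mathcal R(\alpha B^i)+2M+\epsilon\nu+\delta+o(\nu)\le(K+O(\epsilon))\nu.$$

**Step 4: selection.** This candidate is on the list for all large $m$. For a candidate with loss $d$, the excess squared residual of a held-out observation has mean $d$. It satisfies Bernstein's condition with variance $O(d)$ and scale $O(1)$. Hence, w.o.p., all the empirical means are within $d/\ell+O(\ell^4/n)$ of their expectations. The selected loss is at most $1+o(1)$ times the smallest loss, plus $O(\ell^4/n)=o(\nu/N)$. Letting $\epsilon\to0$ completes the proof. $\square$

### 6.3 Proof of Theorem 4.1

Fix a profile $C$ with values in $\mathbb S_p$ and a number $\epsilon>0$. Put
$$M=\big\lfloor(1-\epsilon)\nu\,\|C^{(\beta)}\|_{L_2}^{-2/(2\beta+1)}\big\rfloor.$$
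On block $i$ let $B(t)=U_iC^i(t)U_i^T$, where $C^i(t)=\sqrt M\,C(Mt-i+1)$ and $U_i=G_i/\sqrt m$. The $G_i$ are independent standard Gaussian $m\times p$ matrices.

W.o.p., $\max_i\|U_i^TU_i-I\|=o(1)$ and all entries of the $G_i$ are at most $\ell$ in absolute value. Then A1 and A2 hold. The entries of $A$ and their Hölder seminorms of order $1/2$ are $O(\ell^2M/\sqrt N)=o(1)$, so A3 holds too.

Give the estimator a sample of weight $1+1/\ell$. The blocks are then independent. We show that on each block, uniformly over randomized estimators,
$$\|\hat B-B\|_{L_2(\mathcal I_i)}^2\ge\mathcal R(C)-\epsilon\quad\text{with probability }1-o(1).\tag{6.8}$$
Summing over blocks on the event $A\in\mathcal W$ bounds the minimax risk below by $(1-o(1))M(\mathcal R(C)-\epsilon)/N$. By (2.3), this proves the theorem.

Drop the index $i$ from $U$ and $G$. Write $C^i=\sum_{k\le J}C_k\phi_k$, where the $\phi_k$ are a rescaled orthonormal basis of the span of the entries of $C$. Put
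$$\Xi_k=N^{-1/2}\sum_j\phi_k(\tau_j)Y_j(X_j+X_j^T),$$
and define $Z_k$ in the same way with $\xi_j$ in place of $Y_j$. Lemma 3 with $s=0$ gives $\|\Xi_k-UC_kU^T-Z_k\|=o_P(1)$. The $Z_k$ are independent of $U$, and Lemma 4 applies to them, since the weight tends to one.

**The score cannot be estimated.** Let $S=U-\sum_kZ_kUC_k$. Up to a constant, the log posterior density of $G$ is
$$h(G)=-\tfrac12\|G\|_2^2-\tfrac12\sum_{\tau_j\in\mathcal I_i}\big(Y_j-N^{-1/2}\langle GC^i(\tau_j)G^T,X_j\rangle\big)^2.$$
At the true $G$ we have $\nabla h=-\sqrt m\,S$, and in any direction $F$
$$-\partial_F^2h=\|F\|_2^2+\frac1N\sum_j\langle F,(X_j+X_j^T)GC^i(\tau_j)\rangle^2-\sum_k\langle Z_k,FC_kF^T\rangle.$$
This is at most $\Lambda\|F\|_2^2$, for a variable $\Lambda$ with $\mathbb E\Lambda=O(\ell^2)$. Indeed, $\|C^i(t)\|^2=O(M)$, and w.o.p. each index occurs in $O(N/M)$ observations of the block. The exceptional events are negligible, since all the variables involved have polynomially bounded second moments.

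As in the van Trees inequality [10], integration by parts gives $\mathbb E[(\partial_Fh)^2\mid{\rm data}]=\mathbb E[-\partial_F^2h\mid{\rm data}]$ for data dependent $F$. Applying this to each entry of $\Gamma S$ gives
$$\mathbb E\|\Gamma S\|_2^2=O(\ell^2/m)\tag{6.9}$$
for every data dependent matrix $\Gamma$ of bounded Frobenius norm.

**Polynomials applied to the score.** Put $S_w=W_w(Z)U-\sum_kW_{wk}(Z)UC_k$, so that $S_\emptyset=S$. By (3.2), $Z_kS=S_k-UC_k$. By Lemma 4, $U^TS\approx I$. Hence $\Xi_kS\approx S_k$. For $w\ne\emptyset$ we have $U^TS_w\approx0$ and $Z_kS_w=S_{kw}+\mathbf 1\{w=kw'\}S_{w'}$. By induction,
$$S_w\approx W_w(\Xi)S.\tag{6.10}$$

Fix $D$. Put $Q_D=I$, $Q_l=\psi(\Phi_C(Q_{l+1}))$ for $l<D$, and $\Sigma_l=I-Q_l$. Define $g_\emptyset=I$ and $g_{wk}=C_k\Sigma_{|w|}g_w$. Collecting the terms with the same word gives the identity
$$U=H+\sum_{|w|<D}S_w\Sigma_{|w|}g_w,\qquad H=\sum_{|w|\le D}W_w(Z)UQ_{|w|}g_w.$$
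Since $\Sigma_l\Phi_C(Q_{l+1})\Sigma_l=Q_l-Q_l^2$, Lemma 4 and telescoping give
$$H^TH\approx\sum_{|w|\le D}g_w^TQ_{|w|}^2g_w=Q_0.$$

Let $\hat B_k=\int\phi_k\hat B$. We may assume that these matrices are symmetric and bounded in Frobenius norm, by projecting onto a ball that contains the truth w.o.p. By (6.9) and (6.10), $\hat B_kU\approx\hat B_kH$. Consequently
$$\begin{aligned}\sum_k\|\hat B_k-UC_kU^T\|_2^2&=\|C\|_{L_2}^2+\sum_k\big(\|\hat B_k\|_2^2-2\langle\hat B_k,HC_kH^T\rangle\big)+o_P(1)\\&\ge\|C\|_{L_2}^2-\langle Q_0,\Phi_C(Q_0)\rangle+o_P(1).\end{aligned}$$
As $D\to\infty$, $Q_0$ decreases to $Q_C$. This proves (6.8). $\square$

### 6.4 Proof of Theorem 5.1

**Step 1: lower bounds.** Apply Lemma 2 with $M=1$ and $\delta=0$. It shows that $K\ge\limsup\mathcal R(B)/\|B^{(\beta)}\|_{L_2}^{2/(2\beta+1)}$ along any sequence of periodic functions of rank at most $r$ with $\mathcal R(B)\to\infty$. Both $\mathcal R$ and $\|B^{(\beta)}\|_{L_2}^2$ add over direct sums, so it suffices to treat $r=1$.

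Take positive numbers $g_k=g_{-k}$, $|k|\le k_0$, and put $G=\sum g_k$ and $R=\sum\psi(g_k)$. Let $v(t)$ have the coordinates $\sqrt{g_0}$, $\sqrt{2g_k}\cos2\pi kt$ and $\sqrt{2g_k}\sin2\pi kt$, for $1\le k\le k_0$. Define
$$B(t)=v(t)v(t)^T/\sqrt{G-R}.$$
For $Q={\rm diag}(\psi(g_k))$ we have $|v|^2=G$, $v^TQv=G-R$ and $\Phi_B(Q)={\rm diag}(g_k)$. By Lemma 1(ii), $Q=Q_B$. Hence
$$\mathcal R(B)=\frac{R(2G-R)}{G-R},\qquad\|B'\|_{L_2}^2=\frac{8\pi^2G}{G-R}\sum_kk^2g_k.$$

For (a), take $g_k=(T/|k|)^\beta-1$ for $0<|k|<T$, and let $g_0\to\infty$. Then $\mathcal R(B)\to2\sum_{|k|<T}(1-|k/T|^\beta)$. Also $B^{(\beta)}\to e_0(v^{(\beta)})^T+v^{(\beta)}e_0^T$, whose squared norm is $2\sum_{k\ne0}(2\pi k)^{2\beta}g_k$. As $T\to\infty$, the ratio tends to $P_\beta2^{2\beta/(2\beta+1)}$. Thus $\vartheta\ge1$.

For (b), take the positive values of $g_k=g(k/T)$, where $g(x)=\big((x^2+1/25)^{-1/2}-1\big)_+$. With $u=\sqrt{24}/5$ and $z=\log(5+\sqrt{24})$,
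$$\int g=2(z-u)=2.62527\ldots,\qquad\int\psi(g)=u-\frac z{25}=0.88809\ldots,$$
$$\int x^2g=u-\frac z{25}-\frac{2u^3}3=0.26102\ldots.$$
As $T\to\infty$, $\mathcal R(B)/T\to2.2302\ldots$ and $\|B'\|_{L_2}^2/T^3\to31.146\ldots$. So $K(1,1)>0.7087$, while $P_12^{2/3}<0.6724$. Hence $\vartheta(1,r)\ge(0.7087/0.6724)^{3/2}>1.08$.

**Step 2: reduction of the upper bounds.** Put $\lambda=|\omega|^\beta$ and $\kappa=(1-\lambda)_+$. Let $B\in H^\beta$ be $T$-periodic, with values in $\mathbb S_p$ of rank at most $r$. Integrals are over one period, and we may assume $p\ge r$. We prove that for $T\ge T_0(\beta)$
$$\mathcal R(B)\le\|B^{(\beta)}\|_{L_2}^2+2r\sum_{\omega\in2\pi\mathbb Z/T}\kappa(\omega)^\iota,\tag{6.11}$$
with $\iota=1$ for every $\beta$, and with $\iota=2$ for $\beta\ge\beta_0$.

This suffices. Given a profile $C$, place $k$ copies of $h^{-1/2}C(\cdot/h)$ one after another, in mutually orthogonal subspaces. Letting $k\to\infty$ in (6.11) gives
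$$\mathcal R(C)\le h^{-2\beta}\|C^{(\beta)}\|_{L_2}^2+\frac{rh}\pi\int_{\mathbb R}\kappa^\iota.$$
Here $\int\kappa^2=\frac{4\beta^2}{(\beta+1)(2\beta+1)}$ and $\int\kappa=(1+\frac1{2\beta})\int\kappa^2$. Minimizing over $h$ gives $\vartheta\le\int\kappa^\iota/\int\kappa^2$.

Use the notation of Lemma 1, in a basis where $Q={\rm diag}(q_i)$. Let $B_\omega=T^{-1/2}\int B(t)e^{-{\rm i}\omega t}dt$. For a function $f(q,q',\omega)$ put
$$[f]=\sum_{i,j,\omega}f(q_i,q_j,\omega)\,|(B_\omega)_{ij}|^2.$$
This is unchanged when $q$ and $q'$ are interchanged. With $\sigma=1-q$ and $\sigma'=1-q'$,
$$\mathcal R(B)=[1-qq'],\qquad\|B^{(\beta)}\|_{L_2}^2=[\lambda^2],\qquad\|\tilde B\|_{L_2}^2=[\sigma\sigma'].$$
If $q_i=0<q_j$, then (2.2) forces $B_{ij}=0$. We omit such pairs.

**Step 3: a Bessel inequality.** Put
$$y(q,q')=\frac{q'\sigma}q+\frac{q\sigma'}{q'}=\sigma+\sigma'+\frac{(q-q')^2}{qq'},\qquad y(0,0)=2.$$
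We claim that for every $\omega$
$$\sum_{i,j}y(q_i,q_j)\,|(B_\omega)_{ij}|^2\le2r.\tag{6.12}$$
The argument is in the spirit of Li and Yau [14]. First suppose $Q\succ0$, and put $\mathcal U(t)=Q^{1/2}B(t)\Sigma^{1/2}Q^{-1/2}$. Since $\int\mathcal U^T\mathcal U\preceq I$, the map $u\mapsto\int\mathcal U^Tu$ is a contraction from $L_2$ to $\mathbb C^p$. Let $\Pi(t)$ project onto the range of $\mathcal U(t)$, which has dimension at most $r$. Apply the contraction to $T^{-1/2}e^{-{\rm i}\omega t}\Pi(t)e_j$ and sum over $j$. This gives
$$\|Q^{-1/2}\Sigma^{1/2}B_\omega Q^{1/2}\|_2^2\le r,$$
which is (6.12) after symmetrization.

In general, apply this argument to the largest solution of $Q=\psi(\Phi(Q)+sI)$. It is positive definite and decreases to $Q_B$ as $s\downarrow0$. Pass to a subsequence along which the eigenbases converge, and use the lower semicontinuity of $y$.

Next we check that $1-qq'\le\lambda^2+\kappa y$. This is clear if $\lambda\ge1$. If $\lambda<1$, then
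$$1-qq'-\lambda^2-\kappa(\sigma+\sigma')=-(\lambda-\sigma)(\lambda-\sigma').$$
The right side is positive only if $\lambda$ lies between $\sigma$ and $\sigma'$. In that case it is at most $(q-q')^2$, and $\kappa\ge qq'$. Together with (6.12), this proves (6.11) for $\iota=1$ and completes (a).

**Step 4: the excess over Pinsker's bound.** From now on, $c$ denotes absolute constants. Let $F(t)=Q^{1/2}B(t)\Sigma^{1/2}$, so that
$$\int F^TF=Q\preceq I.\tag{6.13}$$
Put $k(t)=T^{-1}\sum_\omega\kappa e^{{\rm i}\omega t}$ and $v=\int k^2=T^{-1}\sum_\omega\kappa^2$. Let $z_1(s),\dots,z_r(s)$ be the leading left singular vectors of $F(s)$, with singular values $\varsigma_l(s)$. Their span contains the range of $F(s)$. Define
$$\mathcal D=\iint\sum_{l\le r}\big|F(t)F(s)^Tz_l(s)-k(s-t)z_l(s)\big|^2\,dt\,ds.$$
By (6.13) and the triangle inequality in $L_2(dt)$,
$$\mathcal D\ge\int\sum_{l\le r}\big(\sqrt v-\varsigma_l(s)\big)_+^2\,ds.\tag{6.14}$$

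Expanding the square gives $\mathcal D={\rm tr}\,Q^2-2[\kappa q\sigma']+r\sum_\omega\kappa^2$. Also ${\rm tr}\,Q^2={\rm tr}(Q\Sigma\Phi(Q))=[qq'\sigma]$. With $x=q\sigma'+q'\sigma$, this reads
$$2r\sum_\omega\kappa^2=2\mathcal D+[2\kappa x-qq'(\sigma+\sigma')].$$
By (6.12), we also have $2r\sum_\omega\kappa^2\ge[\kappa^2y]$. Combine these two relations with weights $1/4$ and $3/4$:
$$\mathcal R(B)-\|B^{(\beta)}\|_{L_2}^2-2r\sum_\omega\kappa^2\le[f]-\tfrac12\mathcal D,\qquad f=\tfrac14f_1+\tfrac34f_2,\tag{6.15}$$
where
$$f_1=1-qq'-\lambda^2-2\kappa x+qq'(\sigma+\sigma'),\qquad f_2=1-qq'-\lambda^2-\kappa^2y.$$

Suppose $\lambda\le1$. Then $f_1=\sigma\sigma'+2\lambda x-\lambda^2-q\sigma'^2-q'\sigma^2$. Since $2\lambda x-\lambda^2\le x^2\le q\sigma'^2+q'\sigma^2+2\sigma\sigma'$,
$$f_1\le\min\{3\sigma\sigma',\ \sigma\sigma'+2\lambda(\sigma+\sigma')\}.$$
Next, $\lambda^2+\kappa^2y\ge y/(1+y)$ and $1-qq'(1+y)=\sigma\sigma'(1+q+q')$, so $f_2\le3\sigma\sigma'$. The bounds $y\ge\sigma+\sigma'$ and $1-\kappa^2\le2\lambda$ give $f_2\le-\sigma\sigma'+2\lambda(\sigma+\sigma')$. Therefore
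$$f+\tfrac12\sigma\sigma'\le\min\{4\sigma\sigma',2\lambda(\sigma+\sigma')\}\le4\sigma\sigma'\big(\min\{1,\lambda/\sigma\}+\min\{1,\lambda/\sigma'\}\big).\tag{6.16}$$
For $\lambda>1$ we have $f\le1-\lambda^2$. So (6.16) also holds for $1<\lambda\le2$, while $f+\frac12\sigma\sigma'\le-\lambda^2/2$ for $\lambda>2$.

Note that $\min\{1,\lambda/\sigma\}\le\lambda+q\min\{1,\lambda/\sigma\}$. Let $\Psi$ be the real matrix valued function with Fourier coefficients
$$(\Psi_\omega)_{ij}=\big(\lambda+q_i\min\{1,\lambda/\sigma_i\}\big)\mathbf 1\{\lambda\le2\}\,(\tilde B_\omega)_{ij},$$
and put $\mathcal H=[\lambda^2\mathbf 1\{\lambda>2\}]$. We have shown that the right side of (6.15) is at most
$$8\int\langle\tilde B,\Psi\rangle-\tfrac12\big(\|\tilde B\|_{L_2}^2+\mathcal D+\mathcal H\big).\tag{6.17}$$

We need two bounds on $\Psi$:
$$\|\Psi\|_{L_2}\le3\|\tilde B\|_{L_2},\qquad\sup_t\|\Psi(t)\|\le c\beta^{-1/2}.\tag{6.18}$$
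The first is immediate. For the second, take unit vectors $u,u'$. Lemma 1(i) gives $\int(u^T\tilde Bu')^2=\langle uu^T,\tilde\Phi(u'u'^T)\rangle\le1$, and (6.13) gives $\int|Fu'|^2\le1$. The second term of $(\Psi_\omega)_{ij}$ is $(F_\omega)_{ij}$ times $\sqrt{q_i\sigma_i}\min\{1,\lambda/\sigma_i\}$, a factor that is at most $\sqrt\lambda$. The Cauchy–Schwarz inequality in $\omega$ gives
$$|u^T\Psi(t)u'|\le\Big(\frac1T\sum_{\lambda\le2}\lambda^2\Big)^{1/2}+\Big(\frac1T\sum_{\lambda\le2}\lambda\Big)^{1/2}.$$
This is at most $c\beta^{-1/2}$ for $T\ge T_0(\beta)$.

**Step 5: an uncertainty principle.** We show that $\tilde B$ splits into a part controlled by $\mathcal D$ and a part controlled by $\mathcal H$. The argument adapts the recovery of band-limited signals from incomplete data [6].

Take $\beta$, and then $T$, so large that $v\ge0.31$. This is possible because $v$ tends to $1/\pi$. Let $P(t)$ project onto the right singular vectors of $F(t)$ with $\varsigma_l^2\ge0.3$. By (6.14) and (6.13),
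$$\int\big(r-{\rm rank}\,P(t)\big)\,dt\le c\,\mathcal D,\qquad\int|P(t)u|^2dt\le\tfrac{10}3|u|^2\quad(u\in\mathbb R^p).\tag{6.19}$$

The integrable kernel
$$\varphi(t)=\frac{\sin1.1t}{\pi t}\cdot\frac{\sin0.05t}{0.05t}$$
has a Fourier transform with values in $[0,1]$, equal to one on $[-1.05,1.05]$. Its absolute value is at most $|\sin1.1t|/(\pi|t|)$, and this majorant is larger inside $[-5/3,5/3]$ than outside. Its integral over that interval is $\frac2\pi{\rm Si}(11/6)<0.971$, where ${\rm Si}$ is the sine integral. Take $T$ so large that $\int_{|t|>T/2}|\varphi|<0.01$. Then (6.19) and $|P(s)u|\le|u|$ give
$$\int_{\mathbb R}|\varphi(s-t)|\,|P(s)u|^2ds\le0.99\,|u|^2\quad\text{for all }t,u.\tag{6.20}$$

For periodic symmetric matrix valued functions, put $(\mathcal PX)(t)=P(t)X(t)P(t)$ and $\mathcal LX=\varphi*X$. Applying (6.20) to the eigenvectors of $X(t)$ shows that $\mathcal{PL}$ has norm at most $0.99$ for the norm $\int\|X(t)\|_1dt$. The same is then true of $\mathcal{PLP}$.

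The operator $\mathcal{PLP}$ also has norm at most $0.99$ on $L_2$. Indeed, if $X=\mathcal PX$ and $X'=\mathcal PX'$, then
$$|\langle X(s),X'(t)\rangle|\le\|P(t)X(s)\|_2\,\|P(s)X'(t)\|_2,$$
and the claim follows from the Cauchy–Schwarz inequality and (6.20).

Let $X_0=\tilde B-\mathcal P\tilde B$. The range of $P(t)$ lies in that of $\tilde B(t)$, so ${\rm rank}\,X_0(t)\le2(r-{\rm rank}\,P(t))$. By (6.19),
$$\int\|X_0\|_1\le c\,\|\tilde B\|_{L_2}\sqrt{\mathcal D}.$$
The identity $(1-\mathcal{PLP})\mathcal P\tilde B=\mathcal{PL}X_0+\mathcal P(1-\mathcal L)\tilde B$ gives $\tilde B=X_1+X_2$, where
$$X_1=X_0+(1-\mathcal{PLP})^{-1}\mathcal{PL}X_0,\qquad X_2=(1-\mathcal{PLP})^{-1}\mathcal P(1-\mathcal L)\tilde B.$$
The Neumann series converges in both norms, and $1-\mathcal L$ removes the frequencies $|\omega|\le1.05$. Hence, once $1.05^\beta>2$,
$$\int\|X_1\|_1\le c\,\|\tilde B\|_{L_2}\sqrt{\mathcal D},\qquad\|X_2\|_{L_2}\le c\,1.05^{-\beta}\sqrt{\mathcal H}.$$
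By (6.18),
$$8\int\langle\tilde B,\Psi\rangle\le c\,\|\tilde B\|_{L_2}\big(\beta^{-1/2}\sqrt{\mathcal D}+1.05^{-\beta}\sqrt{\mathcal H}\big).$$
The constant does not depend on $r$, $p$ or $B$. So (6.17) is nonpositive once $\beta$ exceeds an absolute constant. This proves (6.11) for $\iota=2$, and hence (c). $\square$

## References

1. S. Belinschi, H. Bercovici and M. Capitaine. On the outlying eigenvalues of a polynomial in large independent random matrices. *Int. Math. Res. Not.*, 2021.
2. P. Biane and R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. *Probab. Theory Related Fields*, 1998.
3. T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024. arXiv:2201.05142.
4. Z. Chen, Y. Yang and F. Yao. Dynamic matrix recovery. arXiv:2305.10524.
5. D. Donoho and M. Gavish. Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.*, 2014.
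6. D. Donoho and P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.
7. H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
8. W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
9. M. Gavish and D. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory*, 2017.
10. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
11. O. Klopp. Matrix completion by singular value thresholding: sharp bounds. *Electron. J. Stat.*, 2015.
12. V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.
13. M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*, 2019.
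14. P. Li and S.-T. Yau. On the Schrödinger equation and the eigenvalue problem. *Comm. Math. Phys.*, 1983.
15. D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.
16. M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
17. G. Reeves. Information-theoretic limits for the matrix tensor product. arXiv:2005.11273.
18. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
19. M. Wegkamp. Model selection in nonparametric regression. *Ann. Statist.*, 2003.
20. L. Xu and M. Davenport. Dynamic matrix recovery from incomplete observations under an exact low-rank constraint. *NIPS*, 2016.
21. X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
22. F. Zhou. Nonparametric estimation of low rank matrix valued function. *Electron. J. Stat.*, 2019. arXiv:1802.06292.

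## Appendix: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** We use the following result of [3, section 2.3.2]. Let $X$ be a sum of independent centered symmetric $m\times m$ matrices of norm at most $R$. Let $\sigma^2=\|\mathbb EX^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then, for an absolute constant $c$ and with probability at least $1-2me^{-t}$,
$$\|X\|\le2\sigma+c\big(v^{1/2}\sigma^{1/2}(\log m)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$

By scaling, assume $b_0=1$. We may also assume $P\ne0$. Truncate the $\xi_j$ symmetrically at $\ell$, which changes nothing w.o.p. Condition on the sample size, which is w.o.p. within $\ell\sqrt{\alpha n}$ of $\alpha n$. This moves the mean of (6.3) by $O(\ell/\sqrt m)$ in norm. A direct computation gives
$$\mathbb E\big(P(X_j+X_j^T)P\big)^2=2m^{-2}({\rm rank}\,P+1)P.$$
Hence $\sigma^2\le(4+o(1))\,{\rm rank}\,P/m$. Moreover $v^2=O(1/m)$ and $R=O(\ell^2N^{-1/6})$. With $t=\ell^2$, all terms other than $2\sigma$ are $o(1/\ell)$. $\square$

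**Proof of Lemma 4.** By Poisson sampling, the vectors $z_{ii'}=((Z_k)_{ii'})_{k\le J}$, $i\le i'$, are independent and centered. For $i<i'$ their covariances are $m^{-1}\int\phi_k\phi_l(1+G_{ii'}^2)$, and on the diagonal they are twice as large. Their cumulants of order $j\ge3$ are $O\big(m^{-1}(\ell N^{-1/6})^{j-2}\big)$. Thus, uniformly in the indices,
$$\sum_{i'}\|{\rm Cov}(z_{ii'})-I/m\|=o(1),\qquad\mathbb E|z_{ii'}|^2=O(1/m),\qquad\mathbb E|z_{ii'}|^j=o(1/m)\quad(j\ge3).\tag{A.1}$$

Let ${\rm sc}$ denote the trace of a free semicircular system. On a monomial, it counts the noncrossing pairings that match equal letters. We claim that for each fixed polynomial $f$
$$\sup_{|x|=|x'|=1}\mathbb E\big(x^Tf(Z)x'-{\rm sc}(f)\,x^Tx'\big)^2\to0.\tag{A.2}$$

Expand a monomial as a sum over walks, and group the walks by shape. Suppose a shape has $v$ vertices and $e$ distinct edges, loops included, so that $v-1\le e$. Its expectation vanishes unless every edge is used at least twice. The expectation is then $O(m^{-e})$, and it is $o(m^{-e})$ if some edge is used three times or more. The endpoint weights $|x_ix'_{i'}|$ sum to at most $m^{v-1}$ over all labelings.

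So only trees with every edge used exactly twice contribute to the limiting mean. Such walks are closed and correspond to noncrossing pairings. Dropping the requirement that the labels be distinct costs $O(1/m)$. Summing over the leaves first and using (A.1) gives the mean ${\rm sc}(f)\,x^Tx'+o(1)$.

For the variance, only pairs of walks that share an edge contribute. Their union is connected, and each of its edges must be used at least twice in total. By Hölder's inequality, the covariance of the pair obeys the same bounds $O(m^{-e})$ and $o(m^{-e})$. The four endpoint weights sum to at most $m^{v-1}$ if all endpoints coincide, and to at most $m^{v-3/2}$ otherwise. The only remaining case is therefore a pair of closed walks on a tree. Their shared edge is used at least four times, so this contribution is also $o(1)$. This proves (A.2).

The $W_w$ are orthonormal under ${\rm sc}$, because they map the vacuum to the standard basis of the free Fock space. Applying (A.2) to each pair of columns proves (i).

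For (ii) we use the Haagerup–Bożejko inequality [2, section 5.3]: in a free semicircular system, $f=\sum_{|w|=D}f_wW_w$ has norm at most $(D+1)|f|$. Averaging (A.2) over the coordinate vectors gives
$$m^{-1}\,\mathbb E\,{\rm tr}\big(f(Z)^Tf(Z)\big)^j\le(D+1)^{2j}+o(1)$$
for every fixed $j$. So the expected fraction of singular values above $D+2$ is at most $\big(\frac{D+1}{D+2}\big)^{2j}+o(1)$. Letting $j\to\infty$ proves (ii). $\square$
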